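\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\PhiCut}{\Phi^{\mathrm{cut}}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Eld\'en's Cheeger Inequality for Multiway Partitioning:\\
A Short Proof and an Explicit Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Cheeger inequality of Eld\'en for spectral $k$-partitioning is
revisited. It bounds a cut function $\PhiCut$ in terms of the Euclidean
norm $L_k$ of the $k$ smallest eigenvalues of the normalized Laplacian
and the residual $\Delta$ of a semi-sparse approximation of the
eigenvectors. The stronger inequality
$(\PhiCut)^2\le L_k^2+4\|\Delta\|^2$ is proved in two steps, using only
the spectral theorem and the Pythagorean theorem. No perturbation
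expansion is needed, and the prefactor and the hypothesis $L_k<1$ of the
original result are removed. Variants are given for the unsquared cut
function and for indicator matrices with elements of both signs.
\end{abstract}

\noindent\textbf{Running title:} A Short Proof of a Cheeger Inequality

\section{Introduction}\label{sec:intro}

Suppose that the $n$ nodes of an undirected graph are to be divided into
$k$ groups with little edge weight between them. A spectral method starts
from an orthonormal basis $X\in\RR^{n\times k}$ of the invariant subspace
belonging to the $k$ largest eigenvalues of the normalized adjacency
matrix $A$. Eld\'en \cite{elden} obtains the groups from an approximation
\[
  X=\Phi SQ^T+\Delta ,
\]
where $Q$ is orthogonal, $S$ is diagonal, and the columns of $\Phi$ are
unit vectors whose supports are the groups. For nonnegative $\Phi$, the
cost of the partitioning is $\PhiCut=\|I-\Phi^TA\Phi\|$, in the Frobenius
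norm. This cost is at least $L_k=\|I-X^TAX\|$. The main theorem of
\cite{elden} (Theorem 4.5 there) is a converse: if $L_k<1$, then
\begin{equation}\label{eq:elden}
  \frac{s_{\min}^4}{1+4\|\Delta^TAX\|}\,(\PhiCut)^2
  \le L_k+\mathcal{O}(\|\Delta\|^2),
\end{equation}
where $s_{\min}$ is the least diagonal element of $S$. The proof in
\cite{elden} expands $\|I-X^TAX\|^2$ to first order in $\Delta$,
estimates four cross terms, and then eliminates $S$ by comparing diagonal
and off-diagonal elements separately.

Two remarks make all of these steps unnecessary. First, $\PhiCut$ is at
most $\|\Phi^T(I-A)\|$, and the square of this norm is a sum over the
eigenvectors of $A$, without cross terms. Second, the terms beyond the
first $k$ are controlled by the distance from $X$ to the range of $\Phi$.
That distance is at most $\|\Delta\|$, whatever $S$ and $Q$ may be. The
result is
\begin{equation}\label{eq:main}
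  (\PhiCut)^2\le L_k^2+4\|\Delta\|^2,
\end{equation}
which implies \eqref{eq:elden} with an absolute constant in the
remainder.

Section \ref{sec:notation} fixes the notation. The approximation and the
cut function are defined in Section \ref{sec:sso}, and the proof is in
Section \ref{sec:proof}. Section \ref{sec:variants} contains two
variants, which the proof does not use. In Section \ref{sec:numerical} we
evaluate the bounds on examples from \cite{elden}, and Section
\ref{sec:conclusions} sums up.

The algorithm behind the approximation is due to Eld\'en and Trendafilov
\cite{eltr}. We know of no earlier proof of \eqref{eq:elden} other than
that in \cite{elden}, but our tools are classical. The weights $w_i$ used
below come from the usual proof of Fan's trace principle \cite{fan}. Choi
and Wang \cite{chwa} use the same weights to bound a trace objective by a
spectral rounding error, and related eigenvector expansions appear in
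\cite{psz}. The closest general result is the Rayleigh--Ritz error bound
of Argentati, Knyazev, Paige and Panayotov \cite[Theorem 3.1(a)]{akpp},
proved by majorization. After the first remark above, \eqref{eq:main}
could also be deduced by applying their bound to $(I-A)^2$. Our
contribution is to observe that \eqref{eq:elden} reduces to an elementary
case of this theory, which we prove directly. Higher-order Cheeger
inequalities for conductance \cite{lgt,li} contain no residual and are
results of a different kind.

\section{Notation and Preliminaries}\label{sec:notation}

We write $\|\cdot\|$ for the Frobenius norm of a matrix and the Euclidean
norm of a vector. Absolute values and inequalities for matrices are
elementwise. If $Y^TY=I$, then $YY^T$ is the orthogonal projection onto
the range of $Y$. In particular, multiplication by $Y^T$ from the left,
or by $Y$ from the right, does not increase the norm.

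The graph is given by a symmetric matrix $B\ge0$ of edge weights. Its row
sums are assumed positive and form the diagonal matrix $D$. The
normalized adjacency matrix and the normalized Laplacian are
\[
  A=D^{-1/2}BD^{-1/2},\qquad M=I-A .
\]
Let $x_1,\dots,x_n$ be orthonormal eigenvectors of $A$, with eigenvalues
$\lambda_1\ge\dots\ge\lambda_n$. Then $Mx_i=\mu_ix_i$ with
$\mu_i=1-\lambda_i$. Since $A$ is similar to the stochastic matrix
$D^{-1}B$,
\[
  0=\mu_1\le\mu_2\le\dots\le\mu_n\le2 .
\]

As in \cite{elden}, we fix $k<n$ with $\lambda_k>\lambda_{k+1}$. The
spectral relaxation of the partitioning problem is
\begin{equation}\label{eq:relax}
  \min_{Y^TY=I}\|I-Y^TAY\|,\qquad Y\in\RR^{n\times k}.
\end{equation}
Its solutions and its minimum value are
\begin{equation}\label{eq:solutions}
  X=(x_1\;\cdots\;x_k)\,U\quad(U\text{ orthogonal}),\qquad
  L_k=\Big(\sum_{i=1}^k\mu_i^2\Big)^{1/2}.
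\end{equation}
This standard fact is taken as known in \cite{elden}; for completeness it
is verified in Appendix \ref{app:relax}.

\section{Multiway Spectral Partitioning}\label{sec:multiway}

\subsection{The Approximation and Its Cut Function}\label{sec:sso}

Let $X$ solve \eqref{eq:relax}, and let $Q\in\RR^{k\times k}$ be
orthogonal. In each row of $XQ$, keep one element of largest modulus and
replace the others by zero. Call the result $\Psi$, and denote the
lengths of its columns by $s_1,\dots,s_k$. Following \cite{elden}, we
assume these to be positive and put
\[
  S=\diag(s_1,\dots,s_k),\qquad \Phi=\Psi S^{-1},\qquad
  Z=\Phi SQ^T .
\]
The matrix $Z$ is a \emph{semi-sparse orthogonal (SSO) approximation} of
$X$. In \cite{elden}, $Q$ is computed by an alternating iteration; here
it may be arbitrary.

The columns of $\Phi$ are unit vectors with disjoint supports, so
$\Phi^T\Phi=|\Phi|^T|\Phi|=I$. Each column of $\Psi$ is a unit vector
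with some elements replaced by zero, so $s_{\min}=\min_js_j\le1$. The cut
function of \cite{elden} is
\[
  \PhiCut=\big\|I-|\Phi|^TA|\Phi|\big\|=\big\||\Phi|^TM|\Phi|\big\|.
\]
Since $|\Phi|$ is admissible in \eqref{eq:relax}, we have
$L_k\le\PhiCut$.

\subsection{The Cheeger Inequality}\label{sec:proof}

\begin{theorem}\label{thm:main}
Let $\lambda_k>\lambda_{k+1}$, let $X$ solve \eqref{eq:relax}, and let
$Z=\Phi SQ^T$ be an SSO approximation of $X$ with $\Phi\ge0$ and residual
$\Delta=X-Z$. Then
\[
  (\PhiCut)^2\le L_k^2+4\|\Delta\|^2 .
\]
In particular, if $L_k<1$, then
\[
  \frac{s_{\min}^4}{1+4\|\Delta^TAX\|}\,(\PhiCut)^2
  \le L_k+4\|\Delta\|^2 .
\]
\end{theorem}

\begin{proof}
Put $w_i=\|\Phi^Tx_i\|^2$. Since $w_i\le1$ and $\mu_i^2\le4$,
\begin{equation}\label{eq:step1}
  \|\Phi^TM\Phi\|^2\le\|\Phi^TM\|^2
  =\sum_{i=1}^n\mu_i^2w_i\le L_k^2+4\sum_{i>k}w_i .
\end{equation}
The sum of all the $w_i$ is $\|\Phi\|^2=k=\|X\|^2$, and the sum of the
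first $k$ is $\|\Phi^TX\|^2$. Therefore
\begin{equation}\label{eq:step2}
  \sum_{i>k}w_i=\|X\|^2-\|\Phi^TX\|^2
  =\|X-\Phi\Phi^TX\|^2\le\|X-Z\|^2,
\end{equation}
because the columns of $Z$ lie in the range of $\Phi$, and orthogonal
projection gives the nearest point of that range. As
$\PhiCut=\|\Phi^TM\Phi\|$ for $\Phi\ge0$, the first assertion follows.
For the second, note that the prefactor is at most $1$ and that
$L_k^2\le L_k$.
\end{proof}

Together with the lower bound $L_k\le\PhiCut$, the theorem has the
following meaning:
\begin{quote}
\emph{Rounding the eigenvectors to nonnegative indicator form raises the
squared cost by at most four times the squared residual, whatever the
graph and the number of groups.}
\end{quote}

\subsection{Two Variants}\label{sec:variants}

If $L_k+\|\Delta\|^2<1$, it is better to estimate the cut function
without squaring it. The splitting used for this is that of
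\cite[(4.3)]{akpp}, and the bound is also a consequence of
\cite[Theorem 3.1(a)]{akpp}. Note that \eqref{eq:step1} and
\eqref{eq:step2} hold regardless of the signs in $\Phi$.

\begin{proposition}\label{prop:linear}
Every SSO approximation satisfies
$\|\Phi^TM\Phi\|\le L_k+2\|\Delta\|^2$. Thus, if $\Phi\ge0$,
\[
  L_k\le\PhiCut\le L_k+2\|\Delta\|^2 .
\]
\end{proposition}

\begin{proof}
The matrix $M_k=\sum_{i\le k}\mu_ix_ix_i^T$ has norm $L_k$, and
\[
  \Phi^TM\Phi=\Phi^TM_k\Phi+\sum_{i>k}\mu_i(\Phi^Tx_i)(\Phi^Tx_i)^T .
\]
The first term has norm at most $L_k$, and term $i$ of the sum has norm
$\mu_iw_i\le2w_i$. Now use the triangle inequality and
\eqref{eq:step2}.
\end{proof}

A computed $\Phi$ may have negative elements, as happens for the yeast
network in \cite[Section 5]{elden}. The theorem in \cite{elden} excludes
this case. It can be included at the price of a factor $\sqrt2$.

\begin{proposition}\label{prop:signs}
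Every SSO approximation satisfies
\[
  (\PhiCut)^2\le2\big(L_k^2+4\|\Delta\|^2\big),\qquad
  \PhiCut\le\sqrt2\,\big(L_k+2\|\Delta\|^2\big).
\]
\end{proposition}

\begin{proof}
Write the positive semidefinite matrix $|\Phi|^TM|\Phi|$ as $F-N$, where
$F$ is its diagonal part. Since $A\ge0$, we have $N\ge0$, and hence
\[
  v^T(F+N)v\ge|v|^T(F-N)|v|\ge0,\qquad v\in\RR^k .
\]
So $F+N$ is positive semidefinite as well, which gives
\[
  \|F\|^2-\|N\|^2=\tr\big((F+N)(F-N)\big)\ge0 .
\]
If $\varphi_j$ is column $j$ of $\Phi$, then
\[
  0\le f_{jj}=1-|\varphi_j|^TA|\varphi_j|
  \le1-\varphi_j^TA\varphi_j=(\Phi^TM\Phi)_{jj}.
\]
Consequently
\[
  (\PhiCut)^2=\|F\|^2+\|N\|^2\le2\|F\|^2\le2\|\Phi^TM\Phi\|^2 .
\]
The first bound now follows from \eqref{eq:step1}--\eqref{eq:step2}, and
the second from Proposition \ref{prop:linear}.
\end{proof}

\section{Numerical Examples}\label{sec:numerical}

Since the remainder is explicit, the bounds can be evaluated. We made no
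new experiments. Table \ref{tab:bounds} uses the rounded values reported
for the method QR+SSO in \cite[Section 5]{elden}, on four graphs for
which no negative elements of $\Phi$ are mentioned. The residual
tabulated there is $\|\Delta\|/\sqrt{k}$.

\begin{table}[htb]
\centering
\begin{tabular}{lcccc}
 & Synthetic I & Synthetic II & Astrophysics & Power grid\\
\hline
$k$                           & 6      & 6     & 6     & 14\\
Residual                      & 0.0894 & 0.283 & 0.044 & 0.290\\
$L_k$                         & 0.265  & 1.20  & 0.031 & 0.0092\\
$\PhiCut$                     & 0.275  & 1.28  & 0.032 & 0.0287\\
\hline
$(L_k^2+4\|\Delta\|^2)^{1/2}$ & 0.51   & 1.8   & 0.22  & 2.2\\
$L_k+2\|\Delta\|^2$           & 0.36   & 2.2   & 0.054 & 2.4\\
\hline
\end{tabular}
\caption{Values from \cite{elden}, followed by the upper bounds on
$\PhiCut$ from Theorem \ref{thm:main} and Proposition
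\ref{prop:linear}.}
\label{tab:bounds}
\end{table}

In the two examples with a small residual, Proposition \ref{prop:linear}
is within a factor of two of $\PhiCut$. The second synthetic graph has
$L_k>1$, so it is covered by Theorem \ref{thm:main} but not by
\eqref{eq:elden}. For the power grid $\|\Delta\|$ exceeds $1$, and both
bounds are far from the actual value.

\section{Conclusions}\label{sec:conclusions}

For nonnegative $\Phi$ the cut function depends only on the range of
$\Phi$. Comparing this subspace directly with the eigenvectors reduces
Eld\'en's inequality to the two estimates \eqref{eq:step1} and
\eqref{eq:step2}, in which $S$ and $Q$ play no role. The resulting bound
has no prefactor, has $L_k^2$ in place of $L_k$, and holds for residuals
of any size. Like the original, it is an a posteriori bound: it does not
say when the algorithm will produce a small residual.

\appendix

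\section{Solutions of the Relaxed Problem}\label{app:relax}

\paragraph{Proof of \eqref{eq:solutions}}
Let $Y^TY=I$, and let $\theta_1\le\dots\le\theta_k$ be the eigenvalues of
$Y^TMY=I-Y^TAY$. The Cauchy interlacing theorem \cite[Section 4.3]{hojo}
states that $\theta_i\ge\mu_i$ for $i\le k$. Since $\mu_i\ge0$,
\[
  \|Y^TMY\|^2=\sum_{i\le k}\theta_i^2\ge\sum_{i\le k}\mu_i^2,
\]
and equality holds for $Y=(x_1\;\cdots\;x_k)U$ with $U$ orthogonal.

Conversely, equality forces $\theta_i=\mu_i$ for $i\le k$. The numbers
$t_i=\|Y^Tx_i\|^2$ lie in $[0,1]$ and have sum $k$, so
\[
  0=\tr(Y^TMY)-\sum_{i\le k}\mu_i
   =\sum_{i>k}\mu_it_i-\sum_{i\le k}\mu_i(1-t_i)
   \ge(\mu_{k+1}-\mu_k)\sum_{i>k}t_i .
\]
As $\mu_{k+1}>\mu_k$, we get $Y^Tx_i=0$ for all $i>k$. Hence the columns
of $Y$ are an orthonormal basis of the span of $x_1,\dots,x_k$. \qed

\end{document}
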